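# One Edge, Either Graph: A Short Proof of Two-Block Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition score of a sampled diffusion has two Jacobian blocks, one for the terminal increment and one for the starting state. The main theorem of the CAST paper (Anonymous, 2026) states that, for Ornstein–Uhlenbeck models, the second block alone does not determine the drift and noise graphs, whereas the two together do once a branch of the matrix logarithm is fixed. We give a simpler proof. Under the drift $-I$, every symmetric negative-definite matrix is a cross block. Two symmetrically coupled variables with independent noise can therefore be imitated by two uncoupled variables with correlated noise, and a geometric series verifies this. The classical positive half follows from one Lyapunov identity. Neither half uses an eigenbasis, a rotation, or vectorization. We also derive the CAST support-recovery bounds, with unchanged constants, from a single inequality.

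## 1 Introduction

Two sampled variables may move together because each drives the other, or because their noise is correlated. Anonymous (2026), which we call the CAST paper, records these mechanisms in a dynamics graph and a synchronous graph, and reads both from the Jacobian of a transition score. Its central result, Proposition 3.1, explains why the readout uses two blocks of that Jacobian: the cross block alone is ambiguous, and the curvature block removes the ambiguity.

The original proof solves an inverse problem. It prescribes a discrete transition and then constructs, eigenvalue by eigenvalue, a diffusion that produces it. A rotation supplies a second diffusion, whose drift and noise must both be seen to be non-diagonal. The positive half vectorizes the covariance map and computes its spectrum.

We avoid the inverse problem. When the drift is $-I$, sampling only multiplies the noise covariance by a scalar. We can therefore start from a coupled system, compute forward, and write down an uncoupled system with the same cross block.

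**Contributions.** **(i)** We prove Proposition 3.1 in full with a new counterexample, in which the interaction moves from one graph to the other (Appendix A). **(ii)** We reduce the accompanying error bounds to three uses of one standard inequality (Appendix B). **(iii)** As a by-product, we show that cross blocks at two prescribed gaps are still insufficient (Appendix C).

## 2 Preliminaries

**Model and observations.** An Ornstein–Uhlenbeck (OU) model $(A,\Sigma)$ is the diffusion

$$\mathrm dX_t=AX_t\,\mathrm dt+L\,\mathrm dW_t,\qquad \Sigma=LL^\top\succ0,$$

in $\mathbb R^D$. It is *stable* if $e^{At}\to0$ as $t\to\infty$. Fix an observation gap $\Delta>0$. By variation of constants, $X_{t+\Delta}$ given $X_t=x$ has law $\mathcal N(Mx,Q)$, where

$$M=e^{A\Delta},\qquad Q=\int_0^\Delta e^{Au}\Sigma e^{A^\top u}\,\mathrm du\succ0. \tag{1}$$

For a stable model, $M^k\to0$ and $(I-M)^{-1}=\sum_{k\ge0}M^k$.

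**Structural targets.** For $i\ne j$, the dynamics graph $G_{\rm dyn}$ contains $i\to j$ when $A_{ji}\neq0$. The synchronous graph $G_{\rm inst}$ contains $\{i,j\}$ when $\Theta_{ij}\ne0$, where $\Theta=\Sigma^{-1}$. We say that *the logarithm branch is unique* if $A$ is the only admissible drift with $e^{A\Delta}=M$. The principal branch is one such convention, but any other is allowed.

## 3 Method

### 3.1 The two blocks

The standardized increment $Z=(X_{t+\Delta}-X_t)/\sqrt\Delta$ has conditional law $\mathcal N\big((M-I)x/\sqrt\Delta,\;Q/\Delta\big)$. Its score is

$$s(z\mid x)=\nabla_z\log p(z\mid x)=-\Delta Q^{-1}z+\sqrt\Delta\,Q^{-1}(M-I)x.$$

The curvature block $J_{zz}=\partial_zs$ and the cross block $J_{zx}=\partial_xs$ are therefore

$$J_{zz}=-\Delta Q^{-1},\qquad J_{zx}=-\sqrt\Delta\,Q^{-1}(I-M). \tag{2}$$

### 3.2 From a dynamics edge to a synchronous edge

**Proposition 3.1 (The cross block is ambiguous; the two blocks are not).** *Let $\Delta>0$.*

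*(a) Two stable two-dimensional OU models can have the same $J_{zx}$ while differing in both $G_{\rm dyn}$ and $G_{\rm inst}$. One of them can be taken to have only dynamics edges and the other only a synchronous edge.*

*(b) In every dimension, $(J_{zz},J_{zx})$ determines a stable model $(A,\Sigma)$, and hence both graphs, whenever the logarithm branch is unique.*

*The proof is in Appendix A.*

For (a), the cross block of $(-I,\Sigma)$ is a fixed negative multiple of $\Sigma^{-1}$, so it can be any symmetric negative-definite matrix. It remains to find one coupled model with independent noise whose cross block is symmetric, negative definite, and not diagonal. A positive symmetric coupling does this. For (b), the blocks return $M$ and $Q$, and a discrepancy in $\Sigma$ would have to be left unchanged by a decaying flow.

## 4 Theory

We next state the CAST recovery guarantee, its Theorem D.2 and Corollary 4.1. Here $Ax$ may be replaced by a nonlinear drift $F(x)$. All quantities are expressed in the same coordinates, such as the standardized ones used in training, and matrix norms are operator norms.

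### 4.1 From block error to readout error

Fix a noise level $\bar\alpha\in(0,1)$, and put $\beta=1-\bar\alpha$ and $\tau=\sqrt{\bar\alpha\Delta}$. Let $C_*\succ0$ be the pooled negated population curvature. Let $R_*(w)$ be the population cross block at a transition $w=(x,z)$ in an evaluation set $\mathcal K$. The proof treats these as arbitrary matrices. The population and estimated readouts are

$$B_*=C_*^{-1}R_*/\tau,\qquad \Sigma_*=(C_*^{-1}-\beta I)/\bar\alpha,$$

$$\widehat B=\widehat C_{\rm dyn}^{-1}\widehat R/\tau,\qquad \widehat\Sigma=(\widehat C_{\rm inst}^{-1}-\beta I)/\bar\alpha,\qquad \widehat\Theta=\widehat\Sigma^{-1}.$$

Set $m=\lambda_{\min}(C_*)$, $\mu=\lambda_{\min}(\Sigma)$, and $L_B=\sup_{\mathcal K}\|B_*\|$.

**Theorem 4.1 (Readout error).** *Suppose that, uniformly on $\mathcal K$,*

$$\|B_*-\nabla F\|\le b_{\rm dyn},\qquad \|\Sigma_*-\Sigma\|\le b_{\rm inst},\qquad \|\widehat R-R_*\|\le\eta_x,$$

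$$\|\widehat C_{\rm dyn}-C_*\|\le\eta_{z,\rm dyn}<m,\qquad \|\widehat C_{\rm inst}-C_*\|\le\eta_{z,\rm inst}<m.$$

*Then*

$$\sup_{\mathcal K}\|\widehat B-\nabla F\|\le\delta_{\rm dyn}:=b_{\rm dyn}+\frac{\eta_x/\tau+\eta_{z,\rm dyn}L_B}{m-\eta_{z,\rm dyn}},$$

$$\|\widehat\Sigma-\Sigma\|\le\delta_\Sigma:=b_{\rm inst}+\frac{\eta_{z,\rm inst}}{\bar\alpha m(m-\eta_{z,\rm inst})}.$$

*If also $\delta_\Sigma<\mu$, then $\|\widehat\Theta-\Theta\|\le\delta_{\rm inst}:=\delta_\Sigma/\big(\mu(\mu-\delta_\Sigma)\big)$.*

### 4.2 From readout error to supports

Draw $w=(x,z)$ from a distribution on $\mathcal K$ with state marginal $\pi$. The *strength* of $i\to j$ is $\|\partial_iF_j\|_{L^2(\pi)}$, and its *edge score* is $\|\widehat B_{ji}\|_{L^2}$. The strength of $\{i,j\}$ is $|\Theta_{ij}|$, and its edge score is $|\widehat\Theta_{ij}|$. The true edges are those of positive strength.

**Corollary 4.2 (Exact recovery).** *Under all the hypotheses of Theorem 4.1, suppose that every dynamics edge has strength above $2\delta_{\rm dyn}$ and every synchronous edge has strength above $2\delta_{\rm inst}$. Then thresholding the edge scores recovers each graph exactly. So does top-$k$ selection with the true edge count.*

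Both statements are proved in Appendix B.

## 5 An Exact Example

At $\Delta=\log2$, the two models of Appendix A can be checked in rational arithmetic. Write $\langle p,q\rangle$ for the $2\times2$ matrix with diagonal entries $p$ and off-diagonal entries $q$.

Table 1: The cross blocks agree and the curvature blocks differ.

| | Coupled drift | Correlated noise |
|---|---|---|
| $A$ | $\langle-2,1\rangle$ | $-I$ |
| $\Sigma$ | $I$ | $\langle5,3\rangle/8$ |
| $M$ | $\langle5,3\rangle/16$ | $I/2$ |
| $Q$ | $\langle69,27\rangle/256$ | $\langle15,9\rangle/64$ |
| $J_{zx}/\sqrt\Delta$ | $\langle-10/3,\,2\rangle$ | $\langle-10/3,\,2\rangle$ |
| $J_{zz}/\Delta$ | $\langle-92/21,\,12/7\rangle$ | $\langle-20/3,\,4\rangle$ |
| $G_{\rm dyn}$ | $1\rightleftarrows2$ | empty |
| $G_{\rm inst}$ | empty | $\{1,2\}$ |

## 6 Related Work

**Cross blocks and their ambiguity.** Proposition 3.1, apart from the last sentence of (a), and the results of Section 4 are due to Anonymous (2026). That paper contains the only earlier proof of (a) known to us. It chooses a symmetric $M$ with eigenvalues $m_i\in(0,1)$, prescribes $Q=\sqrt\Delta(I-M)$, and takes a matrix logarithm. It then solves for the noise eigenvalues $\sigma_i$, verifies them by integration, and rotates. The rotated noise is non-diagonal only if $\sigma_1\ne\sigma_2$. This is true, because $\sigma_i=-2\log m_i/(\sqrt\Delta(1+m_i))$ is strictly decreasing in $m_i$, but the check is left implicit. Our proof replaces all of these steps with the positivity of one sum.

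Kinger et al. (2026) express a discrete-time cross block as noise precision times a transition Jacobian, a form that suggests trading one factor against the other. In a sampled diffusion both factors depend on $A$, and the scalar drift is what makes the trade immediate. Our pair also has a folklore analogue for stationary covariances: for symmetric stable $A$, the models $(A,I)$ and $(-I,-A^{-1})$ both have covariance $-A^{-1}/2$.

**Identification of sampled linear diffusions.** Once $M$ and $Q$ are known, part (b) is classical, and we claim no new idea for it. See Phillips (1973), Hansen & Sargent (1983), and Kessler & Rahbek (2004). The shortest treatment we know is that of Georgiou & Lindquist (2018, Section III), which introduces the stationary covariance and uses its discrete and continuous Lyapunov equations. We need only the single identity that results from eliminating that covariance. The identity and its one-line derivation appear in Wahlström et al. (2014, Lemma 3).

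**Perturbation bounds.** Inequality (4) below is the textbook bound for a perturbed linear system. The CAST paper uses the same computation for its dynamics estimate and treats the other two estimates by resolvent identities. Appendix B only consolidates that argument.

## 7 Discussion and Conclusion

The ambiguity of the cross block comes from the freedom left in a model with no dynamics edges: its noise alone can produce every symmetric negative-definite cross block. This observation shortens the proof and sharpens the conclusion, since the cross block cannot even tell which graph is empty. The effect is not aliasing. Both drifts in the example are symmetric, so they lie on the principal branch, and curvature separates the models. Appendix C extends the ambiguity to two gaps; we do not address three or more.

# Appendix

## A Proof of Two-Block Identification

**Proof of Proposition 3.1(a).** By (2), two stable models have the same cross block exactly when they have the same

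$$K(A,\Sigma):=(I-M)^{-1}Q.$$

For the drift $-I$, Equation (1) gives $K(-I,\Sigma)=c\Sigma$, with a scalar $c>0$ that depends only on $\Delta$. Now take the stable drift

$$A=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\qquad e^{At}=e^{-2t}\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix}.$$

For each $t>0$, the matrix $e^{At}$ is symmetric positive definite with positive off-diagonal entries. Hence so is

$$K_0:=K(A,I)=\sum_{k\ge0}M^kQ=\sum_{k\ge0}\int_0^\Delta e^{A(k\Delta+2u)}\,\mathrm du.$$

Thus $(A,I)$ and $(-I,K_0/c)$ are stable models with the same cross block. The first has both dynamics edges and no synchronous edge. The second has no dynamics edge, and it has the synchronous edge because the inverse of a non-diagonal matrix is not diagonal. □

**Proof of Proposition 3.1(b).** By (2), $J_{zz}$ determines $Q$, and $J_{zx}$ then determines $M$. The branch hypothesis gives $A$. Integrating the derivative of $e^{Au}\Sigma e^{A^\top u}$ over $[0,\Delta]$ yields

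$$AQ+QA^\top=M\Sigma M^\top-\Sigma. \tag{3}$$

If $\Sigma$ and $\Sigma'$ both fit the blocks, their difference $E$ therefore satisfies

$$E=MEM^\top=\dots=M^kE(M^\top)^k\longrightarrow0.$$

So $\Sigma=\Sigma'$. □

This completes the proof. The next remark is an extension and is not used above.

**Remark A.1 (Unstable drifts).** The CAST proof of (b), like ours, assumes stability. On the principal branch, where every eigenvalue of $A$ has $|\operatorname{Im}\lambda|<\pi/\Delta$, this can be dropped. The principal logarithm of a matrix is a polynomial in that matrix (Higham, 2008, Chapter 1). Applying this to $\operatorname{diag}(M,M^{-\top})$ gives a polynomial $p$ with $p(M)=A$ and $p(M^{-\top})=-A^\top$. From $ME=EM^{-\top}$ we get $AE=-EA^\top$. Hence $e^{Au}Ee^{A^\top u}$ is constant in $u$, and equality of the two transition covariances reads $\Delta E=0$.

## B Proofs for Support Recovery

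**Proof of Theorem 4.1.** Let $C\succeq\lambda I$ and $\|\widehat C-C\|\le\eta<\lambda$. Then $\|\widehat Cv\|\ge(\lambda-\eta)\|v\|$ for all $v$, so $\widehat C$ is invertible. For $Y=C^{-1}R$ and $\widehat Y=\widehat C^{-1}R'$ we have $\widehat C(\widehat Y-Y)=R'-R-(\widehat C-C)Y$. Therefore

$$\|\widehat Y-Y\|\le\frac{\|R'-R\|+\eta\|Y\|}{\lambda-\eta}. \tag{4}$$

Apply (4) to the following rows in order.

| $C,\ \widehat C$ | $R,\ R'$ | $\lambda$ | $\eta$ | Bound on $\lVert Y\rVert$ |
|---|---|---|---|---|
| $C_*,\ \widehat C_{\rm dyn}$ | $R_*/\tau,\ \widehat R/\tau$ | $m$ | $\eta_{z,\rm dyn}$ | $L_B$ |
| $C_*,\ \widehat C_{\rm inst}$ | $I/\bar\alpha,\ I/\bar\alpha$ | $m$ | $\eta_{z,\rm inst}$ | $1/(\bar\alpha m)$ |
| $\Sigma,\ \widehat\Sigma$ | $I,\ I$ | $\mu$ | $\delta_\Sigma$ | $1/\mu$ |

The differences $\widehat Y-Y$ are $\widehat B-B_*$, $\widehat\Sigma-\Sigma_*$, and $\widehat\Theta-\Theta$. Adding $b_{\rm dyn}$ and $b_{\rm inst}$ to the first two bounds gives $\delta_{\rm dyn}$ and $\delta_\Sigma$. The third bound is $\delta_{\rm inst}$. □

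**Proof of Corollary 4.2.** Fix a layer and let $\delta$ be its error bound. Entries are bounded by the operator norm, so the triangle inequality puts every edge score within $\delta$ of the corresponding strength. Non-edges thus score at most $\delta$, and true edges score more than $\delta$. □

## C Cross Blocks at Two Gaps

Remark B.2 of the CAST paper leaves open whether several gaps make the cross block sufficient. Two do not.

**Proposition C.1 (Ambiguity at two gaps).** *For any $0<\Delta_1<\Delta_2$, a pair as in Proposition 3.1(a) can be chosen whose cross blocks agree at both gaps.*

*Proof.* For $a>0$, Equation (1) at gap $\Delta$ gives

$$K(-aI,\Sigma)=k_\Delta(a)\Sigma,\qquad k_\Delta(a)=\frac{1+e^{-a\Delta}}{2a}.$$

The ratio $k_{\Delta_1}/k_{\Delta_2}$ is continuous, exceeds $1$ on $(0,\infty)$, and tends to $1$ at both ends. It therefore takes the same value at some $a<b$. Equivalently, $r=k_\Delta(b)/k_\Delta(a)$ is the same at the two gaps. Since $k_\Delta$ is positive and strictly decreasing, $0<r<1$.

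On the vectors $(1,1)^\top$ and $(1,-1)^\top$, let $A$ have eigenvalues $-a,-b$ and let $\Sigma$ have eigenvalues $1,r$. Both matrices are symmetric and non-diagonal, $A$ is stable, and $\Sigma\succ0$. At either gap, $K(A,I)$ and $K(-aI,\Sigma)$ both have eigenvalues $k_\Delta(a),k_\Delta(b)$ on these vectors. Hence $(A,I)$ and $(-aI,\Sigma)$ have the same cross block at each gap. □
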